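\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Ass}{Assumption}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A.\arabic{applem}}

\begin{document}

\title{\textbf{Singular Control Games with Tipping Points:\\ Equilibrium Payoffs and\\ the Unraveling of Cooperation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
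\maketitle

\begin{abstract}
Several users extract from common diffusive reserves, at unbounded rates and under perfect monitoring. Regeneration ends when the reserves first fall to a random tipping point $Y$. For an arbitrary law of $Y$, and users who learn about $Y$ only by not having reached it, we obtain the set of equilibrium total payoffs from the maximal solution to a scalar differential equation, and we construct a best equilibrium. We then allow for arbitrary public information. If $Y$ is known to exceed a positive level, then every equilibrium exhausts the reserves at time zero, however small the noise. Provided the efficient policy is strictly self-enforcing in the absence of a tipping point, some information structure avoids this outcome if and only if $\liminf_{m\downarrow0}m^{-\kappa}\,\PP[Y<m]>0$, where $\kappa$ is an explicit exponent.
\end{abstract}

\section{Introduction}

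Fisheries, aquifers, and pastures seldom have a single owner. They are shared, they fluctuate for reasons that nobody controls, and many of them can be pushed past a tipping point from which they do not recover. A central question is whether this threat helps their users to restrain themselves. The usual answer, drawn from static or deterministic games and from experiments, is that a known tipping point is a coordination device, and that uncertainty about its location weakens the device (Barrett \cite{Barrett}, Barrett and Dannenberg \cite{BD}, Maas et al.\ \cite{Maas}). This is an argument for research on tipping points and for early-warning systems.

D\'ecamps, Gensbittel, Mariotti, and Villeneuve \cite{DGMV} recently added random fluctuations to the single-owner version of the problem. In their model, the reserves follow a diffusion, extraction is a singular control, and the tipping point is an independent random level $Y$. The optimal policy depends on the reserves and on their running minimum, which records what has been learnt about $Y$.

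We study the same resource when it has $N\geq2$ users, in the case where tipping ends regeneration and leaves the users to divide what remains. They observe each other and can punish any deviation at once. However, each of them can seize the reserves before the others react. An extraction plan is an equilibrium if nobody ever gains by doing so. This is a constraint on continuation payoffs at all times, so the states that can be visited depend on the value of the game, and conversely.

The first main result, Theorem \ref{main}, solves this fixed-point problem when the users receive no signal about $Y$. The law of $Y$ is arbitrary, and the drift need not be concave. The equilibrium total payoffs form an interval, whose upper end is read off the maximal solution to a scalar ode with a discontinuous right-hand side. A best equilibrium consists of an initial lump-sum extraction, followed by reflection at a function of the running minimum.

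The second main result, Theorem \ref{info}, allows for any flow of public information about $Y$, and it runs against the usual answer. If $Y$ is positive and known, or merely known to exceed a positive level, then every equilibrium exhausts the reserves at time $0$. This is so however small the noise and however remote the tipping point, although without noise sufficiently patient users can preserve the resource forever. The reason is that the reserves may always drift close to the tipping point. There they are worth little more than their face value, while each of the $N$ users must be promised that face value. Cooperation must therefore stop at a higher level, which acts as a new tipping point, and so on upwards.

Enough uncertainty stops this unraveling, and we determine how much is enough. Let $\lambda_0$ be the marginal value of reserves at $0$ for a single owner who faces no tipping point, and let
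\begin{align*}
\kappa:=\frac{\lambda_0-N}{N-1}.
\end{align*}
Suppose that this owner's optimal policy, if shared equally, is strictly self-enforcing (Assumption \ref{A2}). Then some information structure avoids immediate exhaustion if and only if $\liminf_{m\downarrow0}m^{-\kappa}\,\PP[Y<m]>0$. A lognormal prior always fails this test. If $Y>0$ almost surely, a device that reveals $Y$ when the reserves come within a fixed distance of it also destroys cooperation from the outset (Corollary \ref{warning}). Theorem \ref{tail} gives a related criterion when there are no signals. Proposition \ref{discrete} shows that both the unraveling and its cure by uncertainty persist in discrete-time games with frequent moves.

\paragraph{Related Literature}

The model and the use of the running minimum come from \cite{DGMV}. That paper solves the single-owner problem for a concave drift and a density with decreasing reverse hazard rate, and it allows for more general post-tipping values than we do. Ferrari and Rodosthenous \cite{FR} develop a verification theory for the singular control of a diffusion and its running minimum, and Dai, Guan, Liang, and Luo \cite{DGLL} consider time-inconsistent preferences. None of these papers has competing users.

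On the economic side, the closest work is Diekert \cite{Diekert}, in whose deterministic game a possibly unknown threshold helps users to coordinate on a cautious equilibrium. Trigger strategies for a deterministic common asset go back to Benhabib and Radner \cite{BR}. For a common diffusion without a tipping point, Ekstr\"om and Lindensj\"o \cite{EL} construct equilibria with bounded extraction rates, and Ekstr\"om, Milazzo, and Olofsson \cite{EMO} study an owner who fears that a hidden competitor will seize the reserves. We know of no earlier characterization of all equilibrium total payoffs that combines noise with an unknown tipping point.

Several of our ideas have antecedents. We describe equilibria by their outcomes, backed by the worst punishment, as in Abreu \cite{Abreu}, and our elimination of states is modeled on Abreu, Pearce, and Stacchetti \cite{APS}. Frankel and Pauzner \cite{FP} show how Brownian shocks spread behavior from extreme states to all others. Bernheim and Dasgupta \cite{BDas} ask how uncertain the horizon of a repeated game must be to prevent unraveling, and Hirshleifer \cite{Hirsh} points out that public information can destroy gains from cooperation. Our change-of-variables formula is of Az\'ema--Yor type (see Ob{\l}\'oj \cite{Obloj}), and obtaining a reflected diffusion by a time change is classical (It\^o and McKean \cite{IM}).

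\vskip 3mm

Section 2 sets up the game. Section 3 expresses the incentive constraints in terms of the running minimum and proves a verification lemma. Section 4 solves the game without signals. Section 5 studies the role of information, and Section 6 discusses the scope of the results.

\section{Problem Formulation}

\paragraph{The Uncontrolled Reserve Process}

There are $N\geq2$ risk-neutral users, with discount rate $r>0$. Left alone, the reserves follow a diffusion with generator $\CL u:=\mu u'+\frac12\sigma^2u''$. We write $k(y):=\mu(y)-ry$ for their growth net of interest. The following assumption is always in force.

\begin{Ass}\label{A1}
The functions $\mu$ and $\sigma$ are Lipschitz on $\RR$. On $[0,\infty)$, we have $\sigma>0$ and $k\leq\overline k$ for some constant $\overline k>0$.
\end{Ass}

We let $K:=\overline k/[(N-1)r]$.

\paragraph{Tipping Points}

The prior $\QQ$ is any probability measure on $[0,\infty)$. We let $F(m):=\QQ([0,m))$, which is \emph{left}-continuous, and $\underline y:=\max\{m\geq0:F(m)=0\}$. The game starts from reserves $x>\underline y$ that have not yet tipped. Thus the tipping point $Y$ has law $\QQ$ conditioned on $[0,x)$. The case $Y=0$ is the game without a tipping point.

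\paragraph{Plans}

A \emph{plan} consists of a probability space carrying $Y$, a public filtration $\mathbb F=(\CF_t)_{t\geq0}$ satisfying the usual conditions, and $\mathbb F$-adapted processes $B,L^1,\ldots,L^N$ with the following properties. The process $B$ is a Brownian motion for the usual augmentation $\mathbb G=(\CG_t)_{t\geq0}$ of $(\CF_t\vee\sigma(Y))_{t\geq0}$. Each $L^i$ is nondecreasing and right-continuous, with $L^i_{0-}=0$. Writing $L:=\sum_iL^i$, the solution to
\begin{align}\label{sde}
\mathrm dX_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t-\mathrm dL_t,\quad X_{0-}=x,
\end{align}
does not jump below $0$. We stop $X$ and $L$ when $X$ reaches $0$. A plan is \emph{symmetric} if $L^i=L/N$ for all $i$. It is \emph{uninformed} if $\CF_\infty$ is independent of $Y$. Uninformed plans may use public randomization, and general plans may also use public signals about $Y$.

Let $\tau_m:=\inf\{t\geq0:X_t\leq m\}$, $\tau:=\tau_Y$, and $M_t:=\min_{0\leq s\leq t}X_s$. The minimum is attained because $X$ has no upward jumps, so that $\{t<\tau\}=\{Y<M_t\}$. Discounted quantities evaluated at time $\infty$ are set to $0$.

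\paragraph{The Tipping-Point Game}

Tipping is observed. It ends regeneration, and the remaining reserves are then divided equally. User $i$ therefore obtains
\begin{align*}
J^i:=\EE\left[\int_{[0,\tau]}\e^{-rt}\dd L^i_t+\frac1N\,\e^{-r\tau}X_\tau\right].
\end{align*}
The total payoff $\sum_iJ^i$ is the criterion of \cite{DGMV} with continuation value $U(y)=y$. We call $S:=\sum_iJ^i-x$ the \emph{surplus}, and we speak of \emph{immediate exhaustion} if $X_0=0$ a.s.

Users place their demands simultaneously and publicly. Lump-sum demands $d_1,\ldots,d_N$ whose sum exceeds the reserves are cut to $d_i\wedge d$, where $d$ is chosen to exhaust the reserves. Hence a user who demands everything at time $\theta$, or \emph{raids}, receives at least $\Delta L^i_\theta+X_\theta$. She receives exactly this amount if the plan is symmetric.

\begin{definition}\label{defeq}
A plan is an \emph{equilibrium} if, for each $i$ and each $\mathbb F$-stopping time $\theta$,
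\begin{align}\label{IC}
\EE\left[\ind_{\theta\leq\tau}\left(\int_{(\theta,\tau]}\e^{-rt}\dd L^i_t+\frac1N\,\e^{-r\tau}X_\tau\right)\right]\geq\EE\left[\ind_{\theta\leq\tau}\,\e^{-r\theta}X_\theta\right].
\end{align}
\end{definition}

A raid leaves nothing behind, so \eqref{IC} is necessary whatever the reactions to a deviation. For symmetric plans, it is also sufficient under the following trigger strategies: after the first departure from the plan, everyone demands everything. This reaction is credible, because no single user can then prevent exhaustion. It limits a user who departs at $\theta$ to $\Delta L^i_\theta+X_\theta$ from then on. Our upper bounds hold for all plans that satisfy \eqref{IC}, and the equilibria we construct are all symmetric.

For comparison, suppose for a moment that $\sigma=0$ and that $Y<x$ is known. Extracting at total rate $\mu(x)$ forever, in equal shares, then satisfies \eqref{IC} as soon as $\mu(x)\geq rNx$.

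\section{Dynamic Programming}

This section rewrites \eqref{IC} as a lower bound on the continuation surplus. It then gives an upper bound on that surplus for plans that stay in a given set of states.

\subsection{A Markovian Formulation}

\begin{lemma}\label{surplus}
For any plan and any $\mathbb F$-stopping time $\theta$,
\begin{align}\label{account}
\EE\left[\ind_{\theta\leq\tau}\left(\int_{(\theta,\tau]}\e^{-rt}\dd L_t+\e^{-r\tau}X_\tau-\e^{-r\theta}X_\theta\right)\right]\leq\EE\left[\int_{\theta\wedge\tau}^\tau\e^{-rt}k(X_t)\dd t\right].
\end{align}
All terms are integrable, and equality holds if $\sup_t\EE[X_{t\wedge\tau}^2]<\infty$. In any equilibrium, $X_t\leq K$ for all $t<\tau$, $S=\EE[\int_0^\tau\e^{-rt}k(X_t)\dd t]$, and
\begin{align}\label{AIC}
\EE\left[\int_{\theta\wedge\tau}^\tau\e^{-rt}k(X_t)\dd t\right]\geq(N-1)\,\EE\left[\ind_{\theta\leq\tau}\,\e^{-r\theta}X_\theta\right]
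\end{align}
for all $\mathbb F$-stopping times $\theta$. Conversely, a symmetric plan that satisfies \eqref{AIC} and has bounded $X$ is an equilibrium.
\end{lemma}

\pf Integration by parts gives
\begin{align*}
\e^{-r(t\wedge\tau)}X_{t\wedge\tau}+\int_{[0,t\wedge\tau]}\e^{-rs}\dd L_s-\int_0^{t\wedge\tau}\e^{-rs}k(X_s)\dd s=x+\int_0^{t\wedge\tau}\e^{-rs}\sigma(X_s)\dd B_s.
\end{align*}
This $\mathbb G$-local martingale is bounded below by $-\overline k/r$, so it is a supermartingale closed by its limit. Integrability and \eqref{account} follow by optional sampling. Under the moment condition, it is a martingale bounded in $L^2$, and $\e^{-rt}X_t\ind_{t<\tau}\to0$ in $L^2$. This gives equality.

Summing \eqref{IC} over $i$ and using \eqref{account} yields \eqref{AIC}. Take $\theta=t$ on $\{X_t>K\}$ and $\theta=\infty$ elsewhere. Then \eqref{AIC} gives $\EE[(X_t-K)^+\ind_{t\leq\tau}]\leq0$. By right-continuity, $X\leq K$ on $[0,\tau)$. Hence \eqref{account} is an equality, and $\theta=0$ gives the formula for $S$. For a symmetric plan with bounded $X$, \eqref{IC} and \eqref{AIC} are the same inequality. \epf

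Taking $\theta=0$ in \eqref{AIC} gives $S\geq(N-1)\EE[X_0]$. Thus an equilibrium has $S\geq0$, with equality if and only if exhaustion is immediate.

For an uninformed plan, let $\zeta:=\inf\{t\geq0:F(M_t)=0\}$. Whenever the integrand is bounded, let $R$ be a c\`adl\`ag version of
\begin{align}\label{defR}
R_t:=\EE\left[\int_t^\infty\e^{-r(s-t)}F(M_s)k(X_s)\dd s\,\Big|\,\CF_t\right].
\end{align}

\begin{proposition}\label{markov}
In any uninformed equilibrium, $X\leq K$ on $[0,\zeta)$, $S=\EE[R_0]/F(x)$, and, a.s.,
\begin{align}\label{RIC}
R_0\geq(N-1)X_0F(x)\quad\text{and}\quad R_t\geq(N-1)X_tF(M_t)\text{ for all }t\geq0.
\end{align}
Conversely, a symmetric uninformed plan is an equilibrium if $X$ is bounded, $R$ is continuous, and \eqref{RIC} holds.
\end{proposition}

\pf Let $\pi_0:=F(x)$ and $\pi_t:=\lim_{s\uparrow t}F(M_s)$ for $t>0$. By independence, $\PP[t<\tau\mid\CF_\infty]=F(M_t)/F(x)$ and $\PP[t\leq\tau\mid\CF_\infty]=\pi_t/F(x)$. Lemma \ref{surplus} then gives the first two claims, and \eqref{AIC} becomes
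\begin{align*}
\EE[\e^{-r\theta}R_\theta]\geq(N-1)\,\EE[\e^{-r\theta}X_\theta\pi_\theta].
\end{align*}
Stopping times with values in $\{t,\infty\}$ give $R_t\geq(N-1)X_t\pi_t$ a.s.\ for each $t$. Now $\pi_t\geq F(M_t)$, and $t\mapsto F(M_t)$ is right-continuous because $F$ is left-continuous. This proves \eqref{RIC}. Conversely, if $R$ is continuous, left limits in \eqref{RIC} give $R_t\geq(N-1)X_{t-}\pi_t\geq(N-1)X_t\pi_t$ for all $t>0$, and \eqref{AIC} follows. \epf

The first inequality in \eqref{RIC} involves $F(x)$ because a raider keeps her booty even when the planned initial extraction would have tipped the system.

\subsection{A Verification Lemma}

For $m\geq0$, let $W_m$ and $Z_m$ be the solutions to $\CL u=ru$ on $[0,\infty)$ such that
\begin{align*}
W_m(m)=0,\quad W_m'(m)=1,\quad Z_m(m)=1,\quad Z_m'(m)=0.
\end{align*}
Both functions and their derivatives are positive on $(m,\infty)$. For $b\geq m$ and $w\in\RR$, let
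\begin{align*}
p(m,b):=\frac1{W_m'(b)},\quad q(m,b):=\frac{Z_m'(b)}{W_m'(b)},\quad h_b^{m,w}:=wZ_m+[p(m,b)-wq(m,b)]W_m.
\end{align*}
Thus $h_b^{m,w}$ solves $\CL u=ru$, has value $w$ at $m$, and has slope $1$ at $b$. The functions $p$ and $q$ are $\mathcal C^1$ and nonnegative, with $p(m,m)=1$ and $q(m,m)=0$.

\begin{lemma}\label{maxp}
Let $0\leq m<b$, and let $u\in\mathcal C^2([m,b])$ satisfy $(\CL-r)u\leq0$ and $u(m)\geq0$. If $u(b)\geq0$ or $u'(b)\geq0$, then $u\geq0$.
\end{lemma}

\pf At a negative minimum we would have $u'=0$, even if this minimum were at $b$. Then $\frac12\sigma^2u''\leq ru<0$ at that point, which contradicts minimality. \epf

A \emph{cap} is a Borel function $c$ on $[0,\infty)$ such that $m\leq c(m)\leq K\vee m$. Given a cap, let
\begin{align}\label{Gc}
G_c(m,v):=\max_{m\leq b\leq c(m)}\big\{F(m)[p(m,b)-1-mq(m,b)]-vq(m,b)\big\}.
\end{align}
This function is nonnegative, as $b=m$ is allowed. It is Borel in $m$, and it is nonincreasing and uniformly Lipschitz in $v$. Hence $z_c'(m)=G_c(m,z_c(m))$, $z_c(0)=0$, has a unique absolutely continuous solution, which vanishes on $[0,\underline y]$. For \emph{every} $m$, set $g_c(m):=G_c(m,z_c(m))$ and
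\begin{align*}
\Phi_c(y,m):=[z_c(m)+mF(m)]Z_m(y)+[g_c(m)+F(m)]W_m(y)-yF(m).
\end{align*}
Then, with $\CL$ acting on $y$,
\begin{gather}
\Phi_c(m,m)=z_c(m),\quad\partial_y\Phi_c(m,m)=g_c(m),\quad(\CL-r)\Phi_c(y,m)=-F(m)k(y),\label{Phi1}\\
\partial_y\Phi_c(b,m)\geq0\quad\text{for all }b\in[m,c(m)].\label{Phi2}
\end{gather}
Indeed, $\partial_y\Phi_c(b,m)/W_m'(b)$ equals $g_c(m)$ minus the expression in braces in \eqref{Gc}, evaluated at $v=z_c(m)$. In particular, \eqref{Phi2} is an equality when $b$ is a maximizer.

\begin{lemma}\label{verif}
Suppose that an uninformed plan a.s.\ satisfies $X_t\leq c(M_t)$ for all $t<\zeta$. Then, a.s., $R_t\leq\Phi_c(X_t,M_t)$ for all $t\geq0$.
\end{lemma}

\pf Both sides vanish from $\zeta$ on, so we stop the plan at $\zeta$. The function $\Phi_c$ is only Borel in $m$. However, by \eqref{Phi1}, it has the form required in Lemma \ref{ito} of the Appendix, with $g=g_c$ and $j=\partial_{yy}\Phi_c$. Therefore
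\begin{align*}
\e^{-rt}\Phi_c(X_t,M_t)+\int_0^t\e^{-rs}F(M_s)k(X_s)\dd s
\end{align*}
is the sum of a martingale and of
\begin{align*}
-\int_0^t\e^{-rs}\,\partial_y\Phi_c(X_s,M_s)\dd L^{\mathrm{cont}}_s+\sum_{0<s\leq t}\e^{-rs}[\Phi_c(X_s,M_s)-\Phi_c(X_{s-},M_{s-})],
\end{align*}
where $L^{\mathrm{cont}}$ is the continuous part of $L$. The first term is nonincreasing by \eqref{Phi2}. To handle the second, notice that $X_{s-}\leq c(M_{s-})$: either $X_{s-}=M_{s-}$, or $M$ is constant just before $s$. A jump that leaves $M$ unchanged thus contributes a nonpositive amount by \eqref{Phi2}. If $M$ jumps, then
\begin{align*}
\Phi_c(X_s,M_s)=z_c(M_s)\leq z_c(M_{s-})\leq\Phi_c(X_{s-},M_{s-}).
\end{align*}
We thus have a bounded c\`adl\`ag supermartingale. As $\Phi_c(X,M)\geq0$, the claim follows. \epf

\section{Equilibrium Resource Extraction}

In this section, plans are uninformed. Section 4.1 considers what happens while the running minimum stays fixed. Section 4.2 links the different levels of the minimum through an ode, and Section 4.3 solves the game.

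\subsection{An Auxiliary Problem}

Suppose that the reserves are reflected at $b$ until they fall to $m$, at which point the users share a total payoff $w$. Starting from $y\in[m,b]$, their total payoff is $h_b^{m,w}(y)$. We accordingly call $b$ \emph{sustainable at $(m,w)$} if
\begin{align*}
m\leq b\leq K\quad\text{and}\quad h_b^{m,w}(y)\geq Ny\text{ for all }y\in[m,b].
\end{align*}
Barriers are ranked by the slope of $h_b^{m,w}$ at $m$. We let
\begin{align}\label{Theta}
\Theta(m,w):=\max\big(\{1\}\cup\{p(m,b)-wq(m,b):b\text{ is sustainable at }(m,w)\}\big).
\end{align}
The maximum exists because the sustainable barriers form a compact set. This set is empty if $w<Nm$, and then $\Theta(m,w)=1$. The function $\Theta$ does not depend on the prior. It is in general discontinuous.

\subsection{A Free-Boundary Problem}

Let $z(m)/F(m)$ stand for the best surplus when the reserves are at their historic minimum $m$ and have not tipped. We will show that the relevant equation is
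\begin{align}\label{ode}
z'(m)=F(m)\left[\Theta\left(m,m+\frac{z(m)}{F(m)}\right)-1\right]\text{ for a.e.\ }m\geq0,\quad z(0)=0,
\end{align}
where the right-hand side is $0$ if $F(m)=0$. Solutions are required to be locally absolutely continuous. A \emph{subsolution} satisfies \eqref{ode} with $\leq$ in place of the first equality. Because $\Theta\geq1$, a subsolution on $[0,\delta]$ extends to a subsolution on $[0,\infty)$ by keeping it constant.

The function $0$ always solves \eqref{ode}, and it corresponds to immediate exhaustion. To find the largest solution, we repeatedly discard the states in which a raid cannot be deterred. Let $c_0(m):=K\vee m$ and
\begin{align}\label{iter}
c_{n+1}(m):=\max\big\{b\in[m,c_n(m)]:\Phi_{c_n}(y,m)\geq(N-1)yF(m)\text{ for all }y\in[m,b]\big\},
\end{align}
with $c_{n+1}(m):=m$ if this set is empty. As $\Phi_{c_n}$ is continuous in $y$ and Borel in $m$, each $c_n$ is a cap. So is their decreasing limit $c_\infty$. We write $z:=z_{c_\infty}$, $g:=g_{c_\infty}$, and $\Phi:=\Phi_{c_\infty}$. The free boundary $b^*(m)$ is the smallest maximizer in the definition of $G_{c_\infty}(m,z(m))$. It is a Borel function of $m$.

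\begin{proposition}\label{maxsol}
The following holds:
\begin{itemize}
\item[(i)] $z=\lim_nz_{c_n}$ solves \eqref{ode} and dominates every subsolution.
\item[(ii)] The set $\{m\geq0:z(m)\geq(N-1)mF(m)\}$ is a compact interval $[0,m^*]$, and $z$ is constant on $[m^*,\infty)$.
\item[(iii)] If $m\leq m^*$, then $\partial_y\Phi(b^*(m),m)=0$ and $\Phi(y,m)\geq(N-1)yF(m)$ for all $y\in[m,b^*(m)]$.
\end{itemize}
\end{proposition}

\pf We proceed in three steps.

\medskip\noindent\textbf{Step 1} We show that $z$ is a subsolution. By continuity in $b$, $G_{c_n}$ decreases pointwise to $G_{c_\infty}$. Dominated convergence and Gronwall's lemma give $z_{c_n}\to z$. Hence $g_{c_n}\to g$ and $\Phi_{c_n}\to\Phi$ pointwise. Letting $n\to\infty$ in \eqref{iter}, we obtain
\begin{align}\label{limitIC}
\Phi(y,m)\geq(N-1)yF(m)\text{ for all }y\in[m,c_\infty(m)],\quad\text{provided }c_\infty(m)>m.
\end{align}
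If $F(m)=0$, then $g(m)=0$. Otherwise, let $w:=m+z(m)/F(m)$ and $b:=b^*(m)$. By construction,
\begin{align*}
g(m)=F(m)[p(m,b)-wq(m,b)-1]\quad\text{and}\quad\Phi(y,m)=F(m)[h_b^{m,w}(y)-y].
\end{align*}
If $b=m$, then $g(m)=0$. If $b>m$, then $b$ is sustainable at $(m,w)$ by \eqref{limitIC}. In both cases, $g(m)\leq F(m)[\Theta(m,w)-1]$.

\medskip\noindent\textbf{Step 2} Let $\tilde z$ be any subsolution, and let $\tilde w(m):=m+\tilde z(m)/F(m)$ for $m>\underline y$. We prove by induction that
\begin{align}\label{induct}
b\leq c_n(m)\text{ whenever }m>\underline y\text{ and }b\text{ is sustainable at }(m,\tilde w(m)).
\end{align}
This is clear for $n=0$. If it holds for $n$, then $\tilde z'(m)\leq G_{c_n}(m,\tilde z(m))$ a.e. Because $G_{c_n}$ is nonincreasing in its second argument, $(\tilde z-z_{c_n})^+$ is nonincreasing, and so $\tilde z\leq z_{c_n}$. Now let $b>m$ be sustainable at $(m,\tilde w(m))$, and consider
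\begin{align*}
u(y):=\Phi_{c_n}(y,m)+yF(m)-F(m)h_b^{m,\tilde w(m)}(y).
\end{align*}
We have $\CL u=ru$ and $u(m)=z_{c_n}(m)-\tilde z(m)\geq0$. Moreover, $u'(b)\geq0$ by \eqref{Phi2}. Lemma \ref{maxp} gives $u\geq0$ on $[m,b]$. Hence $\Phi_{c_n}(y,m)\geq(N-1)yF(m)$ on $[m,b]$, which implies $b\leq c_{n+1}(m)$. This completes the induction and shows that $\tilde z\leq z$.

By Step 1, we may take $\tilde z=z$. Then \eqref{induct} shows that the right-hand side of \eqref{ode} is at most $G_{c_\infty}(m,z(m))=g(m)$. Thus $z$ is a solution, which proves (i).

\medskip\noindent\textbf{Step 3} Suppose that $z(m_0)<(N-1)m_0F(m_0)$. For $m\geq m_0$, the right-hand side of \eqref{ode} vanishes as long as $z(m)<(N-1)m_0F(m_0)$. Hence $z$ is constant on $[m_0,\infty)$, and the strict inequality holds at every $m\geq m_0$. Such points $m_0$ exist, as $z$ is constant beyond $K$. Their infimum $m^*$ is not one of them, as $z(0)=0$ and $F$ is left-continuous. This proves (ii). The equality in (iii) was noted after \eqref{Phi2}. The inequality follows from \eqref{limitIC} if $b^*(m)>m$, and from (ii) if $b^*(m)=m$. \epf

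\subsection{Solution to the Tipping-Point Game}

We only know that $b^*$ is Borel, and it may touch the diagonal. Standard results on reflected sdes are therefore not available. We instead reflect the reserves by erasing the time that a diffusion spends above the boundary. The construction is carried out in Appendix A.3.

\begin{proposition}\label{reflect}
For each $a\in(0,m^*]$, there exists a weak solution $(X,L,B)$ to \eqref{sde}, with $X_{0-}=a$ and $L$ nondecreasing, such that $0\leq M_t\leq X_t\leq b^*(M_t)$ and $R_t=\Phi(X_t,M_t)$ for all $t\geq0$. Moreover, $R$ is continuous and $R_0=z(a)$.
\end{proposition}

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, let the prior be arbitrary, and let $z$ be the maximal solution to \eqref{ode}. For $x>\underline y$, let
\begin{align*}
a(x):=\max\{m\in[0,x]:z(m)\geq(N-1)mF(x)\}.
\end{align*}
Then the set of total payoffs of uninformed equilibria is
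\begin{align*}
\left[x,\;x+\frac{z(a(x))}{F(x)}\right].
\end{align*}
The upper end is attained by the symmetric plan that extracts $x-a(x)$ at time $0$ and then reflects the reserves at $b^*(M)$ as in Proposition \ref{reflect}. Finally, $a(x)=x$ if and only if $x\leq m^*$.
\end{theorem}

\pf Fix an uninformed equilibrium. We claim that, for each $n$, a.s., $X_t\leq c_n(M_t)$ for all $t<\zeta$. For $n=0$, this is part of Proposition \ref{markov}. If the claim holds for $n$, then Lemma \ref{verif} and \eqref{RIC} give
\begin{align}\label{sandwich}
(N-1)X_sF(M_s)\leq R_s\leq\Phi_{c_n}(X_s,M_s)\quad\text{for all }s\geq0.
\end{align}
Let $t<\zeta$ and $m:=M_t$. There is a time $t'\leq t$ such that $X_{t'}=m$, and $M=m$ on $[t',t]$. Having no upward jumps, $X$ takes every value in $[m,X_t]$ during $[t',t]$. By \eqref{sandwich}, $\Phi_{c_n}(y,m)\geq(N-1)yF(m)$ for all $y\in[m,X_t]$. Thus $X_t\leq c_{n+1}(m)$, which proves the claim.

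As $X_0=M_0$, letting $n\to\infty$ in \eqref{sandwich} gives $R_0\leq z(X_0)$. Together with the first inequality in \eqref{RIC}, this implies $X_0\leq a(x)$. Because $z$ is nondecreasing, $S=\EE[R_0]/F(x)\leq z(a(x))/F(x)$.

Conversely, immediate exhaustion in equal shares is an equilibrium, which settles the case $a(x)=0$. If $a:=a(x)>0$, then $z(a)\geq(N-1)aF(a)$, so $a\leq m^*$. Take the solution in Proposition \ref{reflect}, add $x-a$ to $L$, divide $L$ equally, and adjoin an independent $Y$. The first inequality in \eqref{RIC} holds because $R_0=z(a)\geq(N-1)aF(x)$ and $X_0\leq a$. The second holds by Proposition \ref{maxsol}(iii). By Proposition \ref{markov}, this plan is an equilibrium with surplus $z(a)/F(x)$. A public lottery at time $0$ between this plan and immediate exhaustion yields all intermediate values. The last claim follows from Proposition \ref{maxsol}(ii). \epf

A single owner extracts a lump sum when holding the reserves is not worth the interest. The users have a second reason to do so. If $x>m^*$, the reserves are too tempting to be left in place, and they must be reduced even at the risk of crossing the tipping point.

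\section{Information and Cooperation}

We now ask when the surplus can be positive.

\subsection{The Critical Exponent}

Let
\begin{align*}
\lambda(m):=\sup_{b\geq m}p(m,b),\quad\lambda_0:=\lambda(0),\quad\kappa:=\frac{\lambda_0-N}{N-1}.
\end{align*}
Clearly $\lambda\geq1$. By Lemma \ref{lambda}, $\lambda$ is finite and locally Lipschitz. Without a tipping point, reflection at $b$ pays $p(0,b)W_0(y)$ from $y\leq b$. Thus $\lambda_0$ is the largest marginal value of reserves at $0$ that a barrier can deliver. Our impossibility results need nothing more. Their converses use the following assumption.

\begin{Ass}\label{A2}
We have $\lambda_0=p(0,b_0)$ for some $b_0>0$, and
\begin{align*}
N_0:=\inf_{0<y\leq b_0}\frac{\lambda_0W_0(y)}{y}>N.
\end{align*}
\end{Ass}

Assumption \ref{A2} says that, in the absence of a tipping point, the efficient barrier strictly deters raids. It implies $\lambda_0>N$, and thus $\kappa>0$. Suppose, as in \cite{DGMV}, that $\mu$ and $\sigma$ have Lipschitz derivatives, $\mu(0)>0$, and $\sup\mu'<r$. The single owner's value without a tipping point is then concave, and it equals $\mu(b_0)/r$ at the optimal barrier $b_0$ (\cite[Theorem 4.3]{SLG}, \cite[Proposition 2]{DGMV}). In that case, Assumption \ref{A2} holds as soon as $\mu(b_0)>rNb_0$.

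For instance, let $\mu>0$ and $\sigma$ be constant, and let $\alpha>0>-\beta$ be the roots of $\frac12\sigma^2\rho^2+\mu\rho-r=0$. Then
\begin{align*}
b_0=\frac2{\alpha+\beta}\ln\frac\beta\alpha\quad\text{and}\quad\lambda_0=\left(\frac\beta\alpha\right)^{\frac{\beta-\alpha}{\beta+\alpha}}.
\end{align*}
Assumption \ref{A2} holds for all small $\sigma$, and $\kappa\sim2\mu^2/[(N-1)r\sigma^2]$ as $\sigma\to0$.

\subsection{Uninformed Users}

Without signals, what matters is the expected relative distance to the tipping point at the bottom of its support. This is measured by
\begin{align*}
\iota:=\liminf_{m\downarrow\underline y}\frac{1}{mF(m)}\int_0^mF(s)\dd s=\liminf_{m\downarrow\underline y}\,\EE\left[\frac{m-Y}m\,\Big|\,Y<m\right].
\end{align*}
Notice that $\iota=0$ if $\underline y>0$.

\begin{theorem}\label{tail}
Under Assumption \ref{A1}, the following holds:
\begin{itemize}
\item[(i)] If $(\kappa+1)\iota<1$, then $z\equiv0$. For every $x>\underline y$, every uninformed equilibrium exhausts the reserves immediately.
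\item[(ii)] If $(\kappa+1)\iota>1$ and Assumption \ref{A2} holds, then $m^*>\underline y=0$. For every $x\in(0,m^*]$, some uninformed equilibrium has surplus at least $(N-1)x$.
\end{itemize}
\end{theorem}

\pf Recall that $\lambda_0-1=(N-1)(\kappa+1)$.

(i) As $\Theta(m,w)\leq\lambda(m)$ for $w\geq0$, we have $z(m)\leq(\max_{[0,m]}\lambda-1)\int_0^mF(s)\dd s$. Hence $\liminf_{m\downarrow\underline y}z(m)/[mF(m)]<N-1$, by continuity of $\lambda$ if $\underline y=0$, and because $\iota=0$ if $\underline y>0$. Thus $m^*\leq\underline y$, and $z\equiv0$ by Proposition \ref{maxsol}(ii). Theorem \ref{main} gives $S=0$.

(ii) Here $\iota>0$, so $\underline y=0$. Choose $N'\in(N,N_0)$ such that $(\lambda_0-1)\iota>N'-1$. Let $\tilde z$ solve the linear equation
\begin{align}\label{linear}
\tilde z'(m)=F(m)[p(m,b_0)-1-mq(m,b_0)]-\tilde z(m)q(m,b_0),\quad\tilde z(0)=0.
\end{align}
By variation of constants, $\tilde z(m)=[\lambda_0-1+o(1)]\int_0^mF(s)\dd s$ as $m\to0$. Thus $\tilde w(m):=m+\tilde z(m)/F(m)$ tends to $0$, and $\tilde w(m)\geq N'm$ for small $m$. By Lemma \ref{local}, there is $\delta\in(0,b_0)$ such that
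\begin{align}\label{slack}
h_{b_0}^{m,\tilde w(m)}(y)\geq N'y\quad\text{for all }m\in(0,\delta]\text{ and }y\in[m,b_0].
\end{align}
In particular, $b_0$ is sustainable at $(m,\tilde w(m))$, so $\tilde z$ is a subsolution on $[0,\delta]$. Hence $z(\delta)\geq\tilde z(\delta)\geq(N-1)\delta F(\delta)$, and $m^*\geq\delta$. Theorem \ref{main} gives the last claim. \epf

If $F(m)\sim Cm^\gamma$ as $m\to0$, then $\iota=1/(\gamma+1)$, and the dividing line is $\gamma=\kappa$.

\subsection{Arbitrary Public Information}

One might hope to rescue cooperation by releasing information about $Y$ in a suitable way. Under Assumption \ref{A2}, the next result says exactly when this can be done.

\begin{theorem}\label{info}
Let Assumption \ref{A1} hold, and let $x>\underline y$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $(\mu,\sigma,r,N,x)$, such that every equilibrium, whatever its public filtration, satisfies
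\begin{align}\label{bound}
S\leq C\,\frac{\EE[(m-Y)^+]}{m^{\kappa+1}}\quad\text{for all }m\in(0,x].
\end{align}
Hence every equilibrium exhausts the reserves immediately if $\liminf_{m\downarrow0}m^{-\kappa}F(m)=0$. This is the case whenever $\underline y>0$.
\item[(ii)] If Assumption \ref{A2} holds and $\liminf_{m\downarrow0}m^{-\kappa}F(m)>0$, then, for a suitable public filtration, there is an equilibrium with positive surplus.
\end{itemize}
\end{theorem}

\pf (i) Below, $C$ may change from line to line. For $m\in(0,x]$, let
\begin{align*}
\Sigma(m):=\EE\left[\int_{\tau_m\wedge\tau}^\tau\e^{-rt}k(X_t)\dd t\right]
\end{align*}
be the surplus earned after the reserves have fallen to $m$. Then $\Sigma(x)=S$ and, by \eqref{AIC},
\begin{align}\label{ICm}
\Sigma(m)\geq(N-1)\,\EE[\ind_{\tau_m\leq\tau}\,\e^{-r\tau_m}X_{\tau_m}].
\end{align}

\medskip\noindent\textbf{Step 1} We bound the surplus that can be earned above a given level $\ell$. Let $u_\ell(y):=\lambda(\ell)W_\ell(y)-(y-\ell)$ for $y\geq\ell$, and $u_\ell(y):=0$ for $y<\ell$. By definition of $\lambda$, this function is nondecreasing and nonnegative. On $[\ell,\infty)$, it satisfies $(\CL-r)u_\ell=-k-r\ell\leq-k$. Let $\theta\leq\theta'\leq\tau$ be $\mathbb G$-stopping times such that $X>\ell$ on $[\theta,\theta')$. Extraction can only lower $u_\ell(X)$, so It\^o's formula and localization give
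\begin{align}\label{ubound}
\EE\left[\int_\theta^{\theta'}\e^{-rt}k(X_t)\dd t\,\Big|\,\CG_\theta\right]\leq\e^{-r\theta}u_\ell(X_\theta).
\end{align}
The same argument applies with $\ell=Y$, as $Y$ is $\CG_0$-measurable. By Taylor's formula,
\begin{align}\label{taylor}
u_\ell(m)\leq[\lambda(\ell)-1+C(m-\ell)](m-\ell)\quad\text{for }0\leq\ell\leq m\leq x.
\end{align}
Using \eqref{ubound} with $\ell=Y$ between $\tau_m$ and $\tau$, on the event $\{\tau_m\leq\tau\}$, we obtain
\begin{align}\label{upper}
\Sigma(m)\leq\EE[u_Y(m)]\leq C\,\EE[(m-Y)^+].
\end{align}

\medskip\noindent\textbf{Step 2} We show that incentives prevent $\Sigma$ from decaying fast. Let $0<\ell<m\leq x$. We have $u_\ell(y)\leq u_\ell(m)y/\ell$ for all $y\in[0,m]$. Use \eqref{ubound} between $\tau_m$ and $\tau_\ell\wedge\tau$ on $\{\tau_m\leq\tau\}$, and then \eqref{ICm}. This gives
\begin{align}\label{step}
\Sigma(m)-\Sigma(\ell)\leq\frac{u_\ell(m)}\ell\,\EE[\ind_{\tau_m\leq\tau}\,\e^{-r\tau_m}X_{\tau_m}]\leq\frac{u_\ell(m)}{(N-1)\ell}\,\Sigma(m).
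\end{align}
Chain these inequalities along a subdivision of $[m,x]$, and let its mesh go to $0$. By \eqref{taylor},
\begin{align}\label{lower}
\Sigma(m)\geq S\exp\left(-\int_m^x\frac{\lambda(s)-1}{(N-1)s}\dd s\right)\geq\frac{m^{\kappa+1}}C\,S,
\end{align}
where the last inequality uses $\lambda(s)\leq\lambda_0+Cs$. Combining \eqref{upper} and \eqref{lower} proves \eqref{bound}. The remaining claims follow from $\EE[(m-Y)^+]\leq mF(m)/F(x)$.

\medskip

(ii) We first build a prior under which the incentive constraint can be kept binding at every new minimum. As $p$ and $q$ are $\mathcal C^1$,
\begin{align*}
H(m):=\frac{p(m,b_0)-Nmq(m,b_0)-N}{(N-1)m}=\frac\kappa m+O(1)\quad\text{as }m\to0.
\end{align*}
By Lemma \ref{local}, we can choose $\delta\in(0,x)$ such that, for all $m\in(0,\delta]$, $H(m)>0$ and $b_0$ is sustainable at $(m,Nm)$. Then $\tilde F(m):=\exp(-\int_m^\delta H(s)\dd s)$ is a continuous distribution function on $[0,\delta]$, and $\tilde F(m)=O(m^\kappa)$. The function $\tilde z(m):=(N-1)m\tilde F(m)$ satisfies
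\begin{align*}
m+\frac{\tilde z(m)}{\tilde F(m)}=Nm\quad\text{and}\quad\tilde z'(m)=\tilde F(m)[p(m,b_0)-Nmq(m,b_0)-1].
\end{align*}
It is therefore a subsolution on $[0,\delta]$ for the prior $\tilde F$. By Theorem \ref{main}, the game with prior $\tilde F$ and initial reserves $\delta$ has a symmetric uninformed equilibrium with surplus at least $(N-1)\delta$. We call it the reference plan.

We now imitate this prior by means of an alarm. By hypothesis, there is $\varepsilon\in(0,1)$ such that $\varepsilon\tilde F\leq F/F(x)$ on $[0,\delta]$. Let $\tilde Y$ be drawn from $\tilde F$ with probability $\varepsilon$, and be equal to $x$ otherwise. Then $\tilde Y$ stochastically dominates $Y$. We can thus couple them so that $\tilde Y\geq Y$, with the pair independent of the reference plan.

At time $0$, the users are told whether $\tilde Y=x$. If so, they exhaust the reserves. If not, they extract $x-\delta$ and follow the reference plan. An alarm rings at the first time $\tilde\tau$ at which this plan brings the reserves to or below $\tilde Y$, and the users then extract what is left. All extraction is shared equally. As $\tilde Y\geq Y$, we have $\tau=\tilde\tau$, and the surplus is at least $\varepsilon(N-1)\delta$.

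It remains to check \eqref{AIC} on $\{\tilde Y<x\}$. There, the public filtration is that of the reference plan, progressively enlarged by $\tilde\tau$. For any stopping time $\theta$ of such an enlargement, there is a stopping time $\theta'$ of the original filtration with $\theta\wedge\tilde\tau=\theta'\wedge\tilde\tau$ (see \cite{AJ}). The left-hand side of \eqref{AIC} at $\theta$ is that of the reference plan at $\theta'$. The right-hand side is no larger than in the reference plan, as $X_\theta=0$ on $\{\theta\geq\tilde\tau\}$. \epf

The alarm in this proof rings before the true tipping point, and it gives no advance notice of when it will ring. Advance notice is fatal.

\begin{corollary}\label{warning}
Let Assumption \ref{A1} hold, and let $\QQ(\{0\})=0$. Consider an equilibrium in which $Y\ind_{\tau_\varepsilon<\infty}$ is $\CF_{\tau_\varepsilon}$-measurable for some $\varepsilon\in(0,x]$. Then exhaustion is immediate. In particular, this is the case if $Y$ is publicly revealed as soon as $X_t\leq Y+\varepsilon$.
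\end{corollary}

\pf Fix $\ell\in(0,\varepsilon)$, and let $A:=\{Y\geq\ell,\ \tau_\varepsilon<\infty\}$. Define $\Sigma_A$ like $\Sigma$, with a factor $\ind_A$ inside the expectation. For $m\leq\varepsilon$, we have $A\in\CF_{\tau_m}$, so \eqref{ICm} and \eqref{step} remain valid with this factor. Chaining them on $[\ell,\varepsilon]$ bounds $\Sigma_A(\varepsilon)$ by a multiple of $\Sigma_A(\ell)$. But $\Sigma_A(\ell)=0$, as $\tau\leq\tau_\ell$ on $A$. Letting $\ell\to0$ gives $\Sigma(\varepsilon)\leq0$, and then $S=0$ by \eqref{lower}. \epf

\subsection{Small Noise and Frequent Moves}

The last two results are proved in Appendix A.3. The first shows that, when the noise is small, disclosing the tipping point can turn a nearly efficient outcome into immediate exhaustion.

\begin{proposition}\label{small}
Let $\mu$ and $\sigma$ be positive constants, let $0<x<\mu/(rN)$, and let $F$ be continuous with $\iota>0$. As $\sigma\to0$, the largest surplus of an uninformed equilibrium converges to
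\begin{align}\label{det}
\max_{0\leq m\leq x}\frac{F(m)}{F(x)}\left(\frac\mu r-m\right),
\end{align}
which is the optimal surplus of an uninformed single owner when $\sigma=0$. If instead $Y$ is disclosed at time $0$, then every equilibrium has zero surplus, for every $\sigma>0$.
\end{proposition}

The second result uses standard equilibrium concepts instead of Definition \ref{defeq}. In the \emph{game with period $\Delta$}, demands can only be placed at dates $0,\Delta,2\Delta,\ldots$ The dynamics, the rationing rule, and the payoffs are unchanged. Users observe the reserves, past demands, and possibly public signals about $Y$ that do not anticipate $B$.

\begin{proposition}\label{discrete}
Under Assumption \ref{A1}, the following holds:
\begin{itemize}
\item[(i)] Let $S_\Delta$ be the supremum of the surplus over all such signals and all Nash equilibria, pure or mixed, of the game with period $\Delta$. Then $\limsup_{\Delta\to0}S_\Delta$ satisfies \eqref{bound}.
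\item[(ii)] Under the hypotheses of Theorem \ref{tail}(ii), for all small enough $x$ and $\Delta$, the game with period $\Delta$ and no signals has a subgame-perfect equilibrium with surplus at least $(N-1)x$.
\end{itemize}
\end{proposition}

\section{Concluding Remarks}

With several users, the noise introduced in \cite{DGMV} changes the nature of the tipping-point problem. It makes every low level of the reserves reachable, and incentives at these levels determine what can be sustained at all higher ones. The lower tail of the prior thus decides whether cooperation is possible, however little probability it carries.

Three features of the model delimit this conclusion. First, extraction is unbounded, as in \cite{DGMV}. The results do not apply when capacity constraints make a raid slow. Second, the users divide the reserves at face value after tipping. This is less special than it seems: by Theorem \ref{info}(i) with $Y=0$, exhaustion is the only equilibrium outcome under any post-tipping dynamics for which $\lambda_0<N$. Milder downgrades, after which cooperation can resume, are not covered. Third, Proposition \ref{discrete} carries unraveling and its cure over to discrete time, but we have not proved that the best discrete-time payoff converges to the one in Theorem \ref{main}.

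\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1\quad A Change-of-Variables Formula}

\begin{applem}\label{ito}
Let $\xi=\xi^c-D$ take values in $[0,\overline y]$, where $\xi^c$ is a continuous semimartingale and $D$ is an adapted, right-continuous, nondecreasing pure-jump process. Let $I_t:=\min_{s\leq t}\xi_s$. For bounded Borel functions $g$ and $j$, and $0\leq m\leq y\leq\overline y$, let
\begin{align*}
\Psi(y,m):=\int_0^mg(s)\dd s+g(m)(y-m)+\int_m^y(y-v)j(v,m)\dd v.
\end{align*}
Then, a.s., for all $t\geq0$,
\begin{align*}
\Psi(\xi_t,I_t)&=\Psi(\xi_0,I_0)+\int_0^t\partial_y\Psi(\xi_s,I_s)\dd\xi^c_s+\frac12\int_0^tj(\xi_s,I_s)\dd\langle\xi^c\rangle_s\\
&\quad+\sum_{0<s\leq t}[\Psi(\xi_s,I_s)-\Psi(\xi_{s-},I_{s-})].
\end{align*}
\end{applem}

\pf For polynomial $g$ and $j$, this is It\^o's formula. The integral against the continuous part of $I$ vanishes, because this measure is carried by $\{\xi=I\}$ and $\partial_m\Psi(m,m)=0$.

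Both sides are linear in $(g,j)$. If $(g_n,j_n)\to(g,j)$ boundedly and pointwise, then so do the corresponding $\Psi_n$ and $\partial_y\Psi_n$. The two integrals converge uniformly on compacts in probability, by dominated convergence. A jump of $\xi$ can be split into a move towards the diagonal and a move along it. Hence the term at time $s$ in the sum is at most $C\Delta D_s$ in absolute value, uniformly in $n$, and the sums also converge. The functional monotone class theorem completes the proof. \epf

\subsection*{A.2\quad Auxiliary Lemmas}

\begin{applem}\label{lambda}
The function $\lambda$ is finite and locally Lipschitz on $[0,\infty)$.
\end{applem}

\pf Lemma \ref{maxp} gives
\begin{align}\label{pq}
p(m,b)W_m(y)\leq y+\frac{\overline k}r\quad\text{and}\quad q(m,b)W_m(y)\leq Z_m(y)\quad\text{for }y\in[m,b].
\end{align}
Take $y=m+1$ if $b\geq m+1$, and use continuity otherwise. This shows that $p$ and $q$ are bounded uniformly in $b$, locally in $m$. Next, $\partial_mW_m=-Z_m+2\mu(m)W_m/\sigma^2(m)$, because both sides solve $\CL u=ru$ with the same value and slope at $m$. Hence
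\begin{align*}
\partial_m\ln p(m,b)=q(m,b)-\frac{2\mu(m)}{\sigma^2(m)},
\end{align*}
which is bounded in the same sense. As $\lambda(m)=\sup_{b\geq0}p(m\wedge b,b)$, the function $\ln\lambda$ is locally Lipschitz. \epf

\begin{applem}\label{local}
Let Assumption \ref{A2} hold, and let $N'\in[N,N_0)$. Then $b_0<K$, and there is $\eta\in(0,b_0)$ such that $h_{b_0}^{m,w}(y)\geq N'y$ on $[m,b_0]$ whenever $0\leq N'm\leq w\leq\eta$.
\end{applem}

\pf By \eqref{pq}, $Nb_0<\lambda_0W_0(b_0)\leq b_0+\overline k/r$, so $b_0<K$. Because $\lambda_0\geq N_0>N'$, we can choose $\varepsilon\in(0,b_0)$ such that $\lambda_0W_0'>N'$ on $[0,\varepsilon]$. As $(m,w)\to(0,0)$, the function $h:=h_{b_0}^{m,w}$ tends to $\lambda_0W_0$ in $\mathcal C^1([0,b_0])$. For small $(m,w)$, we thus have $h'>N'$ on $[m,\varepsilon]$ and $h(y)>N'y$ on $[\varepsilon,b_0]$. As $h(m)=w\geq N'm$, the claim follows. \epf

\subsection*{A.3\quad Proofs}

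\noindent\textbf{Proof of Proposition \ref{reflect}.} Let $\xi$ be the diffusion with generator $\CL$, driven by a Brownian motion $\tilde B$, started at $a$, and reflected downwards at $a+K+1$. We stop it at its hitting time $T$ of $0$, which is a.s.\ finite. Let $I$ be its running minimum, and let
\begin{align*}
\hat\xi_t:=\xi_t\wedge b^*(I_t)\quad\text{and}\quad A_t:=\int_0^{t\wedge T}\ind_{\xi_s\leq b^*(I_s)}\dd s.
\end{align*}
As $b^*(I)<a+K+1$, the reflection term of $\xi$ does not charge $\{\xi\leq b^*(I)\}$.

\medskip\noindent\textbf{Step 1} We claim that
\begin{align*}
\Lambda_t:=[\xi_t-b^*(I_t)]^+-\int_0^t\ind_{\xi_s>b^*(I_s)}\dd\xi_s
\end{align*}
is continuous and nondecreasing. Define $\Lambda^\delta$ in the same way, with $b^*(m)\vee(m+\delta)$ in place of $b^*(m)$. Consider the successive time intervals that start when $\xi-I$ reaches $\delta/2$ and end when it returns to $0$. They are finitely many. On each of them, $I$ is constant, so $\Lambda^\delta$ is continuous and nondecreasing by Tanaka's formula. Outside them, $\Lambda^\delta$ is constant. As $\delta\to0$, the positive parts converge uniformly and the integrands converge boundedly and pointwise. Hence $\Lambda^\delta\to\Lambda$ uniformly on compacts in probability, which proves the claim. Consequently,
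\begin{align}\label{hatxi}
\hat\xi_t=a+\int_0^t\mu(\hat\xi_s)\dd A_s+\int_0^t\sigma(\hat\xi_s)\dd\hat B_s-\Lambda_t,\quad\text{where }\hat B_t:=\int_0^{t\wedge T}\ind_{\xi_s\leq b^*(I_s)}\dd\tilde B_s.
\end{align}

\medskip\noindent\textbf{Step 2} Let $\Gamma_u:=\inf\{t:A_t>u\}\wedge T$, $X_u:=\hat\xi_{\Gamma_u}$, and $L_u:=\Lambda_{\Gamma_u}$, and use the time-changed filtration. We have $\langle\hat B\rangle=A$. By the Dambis--Dubins--Schwarz theorem, on an extension of the space, $\hat B_{\Gamma_u}=B_{u\wedge A_T}$ for a Brownian motion $B$. Integrals against $A$ and $\hat B$ commute with the time change, because these processes are constant over the jumps of $\Gamma$ (\cite[Chapter V, \S1]{RY}). Thus \eqref{hatxi} becomes \eqref{sde} up to time $A_T$, when $X$ reaches $0$.

The running minimum of $\hat\xi$ is $I$. By \eqref{hatxi}, $\hat\xi$ is nonincreasing on every interval on which $A$ is constant. Hence $M_u=I_{\Gamma_u}$, and $M_u\leq X_u\leq b^*(M_u)$.

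\medskip\noindent\textbf{Step 3} Let $\Psi(y,m):=\Phi(y\wedge b^*(m),m)$ for $m\leq a$. As $\partial_y\Phi(b^*(m),m)=0$, this function has the form in Lemma \ref{ito}, with $j(y,m)=\partial_{yy}\Phi(y,m)\ind_{y\leq b^*(m)}$. Using \eqref{Phi1}, we obtain
\begin{align}\label{dPsi}
\mathrm d\Psi(\xi_t,I_t)=[r\Psi(\xi_t,I_t)-F(I_t)k(\hat\xi_t)]\dd A_t+\sigma(\hat\xi_t)\,\partial_y\Psi(\xi_t,I_t)\dd\hat B_t.
\end{align}
Therefore $\e^{-rA_t}\Psi(\xi_t,I_t)+\int_0^t\e^{-rA_s}F(I_s)k(\hat\xi_s)\dd A_s$ is a bounded martingale. As $\Psi(0,0)=0$, optional sampling between $\Gamma_u$ and $T$ gives
\begin{align*}
R_u=\Psi(\xi_{\Gamma_u},I_{\Gamma_u})=\Phi(X_u,M_u).
\end{align*}
Finally, by \eqref{dPsi}, $\Psi(\xi,I)$ is continuous, and it is constant on every interval on which $A$ is constant. Hence $R$ is continuous and $R_0=\Psi(a,a)=z(a)$. \epf

\noindent\textbf{Proof of Proposition \ref{small}.} Here $k$ is decreasing, so $F(M)k(X)\leq\max_{[0,x]}Fk$. By \eqref{account}, the surplus of any uninformed plan is at most \eqref{det}, for any $\sigma\geq0$. If $\sigma=0$, a single owner attains \eqref{det} by moving to a maximizer and staying there. The claim about disclosure follows from Corollary \ref{warning}.

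For the lower bound, let $v:=\mu/r$, and fix $d>0$ so small that $N(x+d)<v_d:=v\e^{-d/v}$. At level $m\leq x$, we use the barrier $b=m+d$, which is less than $K$. The corresponding coefficients are
\begin{align*}
p=\frac{\alpha+\beta}{\alpha\e^{\alpha d}+\beta\e^{-\beta d}}\quad\text{and}\quad q=\frac{\alpha\beta(\e^{\alpha d}-\e^{-\beta d})}{\alpha\e^{\alpha d}+\beta\e^{-\beta d}}.
\end{align*}
As $\sigma\to0$, we have $\alpha\to1/v$ and $\beta\to\infty$. Hence $q\to\infty$ and $(p-1)/q\to v_d$. Moreover, for $w\geq0$, \eqref{pq} gives $h_b^{m,w}(b)\geq pW_m(b)=q/(\alpha\beta)$, which tends to $v>N(x+d)$. As $k\geq0$ on $[0,x+d]$, Lemma \ref{maxp} applies to $y\mapsto h_b^{m,w}(y)-Ny$. For small $\sigma$, the barrier $m+d$ is therefore sustainable at $(m,w)$ whenever $m\leq x$ and $w\geq Nm$.

Consider
\begin{align*}
\tilde z(m):=\int_0^mq\e^{-q(m-s)}F(s)\left(\frac{p-1}q-s\right)\mathrm ds,
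\end{align*}
which solves $\tilde z'=F(p-1-mq)-q\tilde z$. Because $F$ is continuous and $F(0)=0$, $\tilde z(m)$ tends to $F(m)(v_d-m)$ uniformly on $[0,x]$. We claim that $\tilde z(m)\geq(N-1)mF(m)$ on $[0,x]$ for small $\sigma$. As $\iota>0$, there is $\iota'>0$ such that $\int_0^mF(s)\dd s\geq\iota'mF(m)$ on $[0,x]$. Choose $\varepsilon\in(0,x)$ such that $\iota'(v_d-\varepsilon)>(N-1)\varepsilon$. On $[\varepsilon,x]$, the claim follows from uniform convergence. For $m\leq\varepsilon$, Chebyshev's integral inequality and the concavity of $m\mapsto1-\e^{-qm}$ give
\begin{align*}
\tilde z(m)\geq\left(\frac{p-1}q-\varepsilon\right)(1-\e^{-qm})\,\iota'F(m)\geq\left(\frac{p-1}q-\varepsilon\right)\frac{1-\e^{-q\varepsilon}}\varepsilon\,\iota'mF(m),
\end{align*}
and the claim follows there too.

Hence $\tilde z$ is a subsolution on $[0,x]$. It follows that $x\leq m^*$ and $z(x)\geq\max_{[0,x]}\tilde z$. We conclude from Theorem \ref{main} by letting $\sigma\to0$ and then $d\to0$. \epf

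\noindent\textbf{Proof of Proposition \ref{discrete}.} (i) A Nash equilibrium induces a plan, with the realized demands included in the public filtration. Let $T_m$ be the first date $t$ such that $X_{t-}\leq m$, so that $T_x=0$. Any user can follow her strategy until $T_m$ and then raid. Thus \eqref{IC} holds at $T_m$, and so does \eqref{AIC}, by \eqref{account}. Define $\Sigma$ as in the proof of Theorem \ref{info}, with $T_m$ in place of $\tau_m$. Then $S\leq\Sigma(x)$, and \eqref{ICm} and \eqref{upper} remain valid.

In \eqref{step}, we must add the surplus earned between $T_\ell$ and the earlier time $\inf\{t\geq T_m:X_t\leq\ell\}$. From the latter time on, and until it hits $0$, $X$ lies below the uncontrolled diffusion started at $\ell$ and driven by $B$. Let $\rho_\Delta$ be the time this diffusion takes to complete a stay of length $\Delta$ strictly below $\ell$. The additional term is at most $\overline k\,\EE[1-\e^{-r\rho_\Delta}]/r$. This bound does not depend on the equilibrium. It tends to $0$ with $\Delta$, because $\sigma(\ell)>0$ implies $\rho_\Delta\to0$ a.s. We now chain the inequalities along a fixed subdivision of $[m,x]$, let $\Delta\to0$, and then refine the subdivision. This gives \eqref{bound}.

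\medskip

(ii) Take $N'$, $\delta$, and $\tilde w$ as in \eqref{linear}--\eqref{slack}, and let $x\leq\delta$. At each date, every user demands $(X_{t-}-b_0)^+/N$ if nobody has deviated so far, and demands everything otherwise. The second phase is an equilibrium, so we only need to consider deviations from the first. For $0<m\leq\delta$, let
\begin{align*}
\Psi(y,m):=F(m)\big[h_{b_0}^{m,\tilde w(m)}(y\wedge b_0)-y\wedge b_0\big],
\end{align*}
and let $\Psi(\cdot,0):=0$. By \eqref{linear}, this function has the form in Lemma \ref{ito}. It is not affected by planned extraction, and $(\CL-r)\Psi+Fk=(Fk-r\Psi)\ind_{y>b_0}$. The process $X$ has bounded second moments, so \eqref{defR} is well-defined and \eqref{account} is an equality. By localization and \eqref{slack}, at each date $t$,
\begin{align*}
R_t\geq(N'-1)X_tF(M_t)-CF(M_t)\,\EE\left[\int_t^\infty\e^{-r(s-t)}X_s\ind_{X_s>b_0}\dd s\,\Big|\,\CF_t\right].
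\end{align*}

We show that the last expectation is $o(1)X_t$ as $\Delta\to0$, uniformly in the state. The probability of reaching $b_0$ before $0$ is at most $CX_t$. It is therefore enough to show that the expectation is $o(1)$ when starting from $b_0$, at any time between two dates. Fix $\eta\in(0,1)$. Let $f$ be the bounded $\mathcal C^1$ function with $f(0)=0$, $f'(0)=\eta$, and $f''=-\ind_{(b_0,b_0+\eta)}$. As $0\leq f'\leq\eta$, It\^o's formula for $\e^{-rs}f(X_s)$ bounds the expected discounted time spent in $(b_0,b_0+\eta)$ by $C\eta$. Levels above $b_0+\eta$ contribute at most $C\Delta/\eta^2$, because $\EE[((X_s-b_0)^+)^2]\leq C\Delta$. Taking $\eta=\Delta^{1/3}$ gives the desired estimate.

Hence $R_t\geq(N-1)X_tF(M_t)$ at all dates if $\Delta$ is small. Planned extraction never lowers $M$. Thus each user's continuation payoff after the extraction at date $t$ is $[X_t+R_t/F(M_t)]/N\geq X_t$.

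A deviation that leaves reserves $y$ changes the deviator's current receipts by $X_t-y$. It leaves her a continuation payoff of at most $(y+\overline k\,\EE_y[\Delta\wedge\tau_0])/N$, where $\EE_y$ refers to the uncontrolled diffusion. We have $\EE_y[\Delta\wedge\tau_0]\leq C\sqrt\Delta\,y$. This is obvious for $y\geq\sqrt\Delta$. For smaller $y$, the mean exit time from $(0,\sqrt\Delta)$ is at most $C\sqrt\Delta\,y$, and the exit occurs at the top with probability at most $Cy/\sqrt\Delta$. For small $\Delta$, the deviator's continuation payoff is therefore at most $y$, and the deviation is not profitable. Finally, the surplus is $R_0/F(x)\geq(N-1)x$. \epf

\end{document}
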